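\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\GSA}{GSA}
\DeclareMathOperator{\Var}{Var}

\title{Large Gaussian perimeter: every dimension,\\ explicit polytopes, and every covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma_n$ be the maximal Gaussian perimeter of a convex set in $\R^n$. Using Nazarov's random polytopes, Ivanisvili and Xie proved that $\liminf\Gamma_n/n^{1/4}\ge0.31258$. Let $\kappa>0.31258$ be the supremum of their lower bound over its parameters. We strengthen their theorem in three directions. First, $\Gamma_n\ge\kappa(\sqrt n+8/5)^{1/2}$ for every $n\ge1$. Second, explicit polytopes built from polynomials over a prime field have Gaussian perimeter $(\kappa+o(1))n^{1/4}$. Third, for a centered Gaussian measure with any nonsingular covariance $A^{-1}$, in any dimension, the maximal perimeter is at least $0.31258\,\|A\|_{\mathrm{HS}}^{1/2}$.
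\end{abstract}

\section{Introduction}

Theorem~1 of Ivanisvili and Xie \cite{IX} gives a lower bound for the largest Gaussian perimeter of a convex set. That bound holds in the limit of large dimension, comes from a random construction, and concerns the standard Gaussian measure. This note removes each of the three restrictions, separately, with no loss in the constant $0.31258$.

The first result is an inequality valid in every dimension, with a positive second-order term. The second is a deterministic algebraic family of polytopes attaining the leading term. The third covers all nonsingular covariance matrices. All three concern the lower bound. We do not raise the leading constant beyond optimizing the parameters of \cite{IX}, and we prove no new upper bound for the maximal perimeter.

The remainder of the introduction gives the background and the statement of each result. Section~\ref{proofs} contains the proofs.

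\subsection{Maximal Gaussian perimeter in every dimension}

Let $\varphi_n$ be the standard Gaussian density on $\R^n$, and put
\[
\GSA(K)=\int_{\partial K}\varphi_n\,d\mathcal H^{n-1},
\qquad
\Gamma_n=\sup\{\GSA(K):K\subseteq\R^n\text{ convex}\}.
\]
The bound $\Gamma_n\le4n^{1/4}$ is due to Ball \cite{Ball}. Nazarov \cite{Nazarov} found random polytopes with perimeter at least $(e^{-5/4}-o(1))n^{1/4}$, and Nadimpalli and Pascale \cite{NP} gave another analysis of them. Rai\v c \cite{Raic} proved $\Gamma_n\le\sqrt{2/\pi}+0.59(n^{1/4}-1)$ for all $n$. By tuning Nazarov's construction, Ivanisvili and Xie \cite{IX} reached $\liminf\Gamma_n/n^{1/4}\ge0.31258$.

To describe their constant, let $Z$ be a standard normal variable and define
\[
k(y)=\exp(y-e^y),\qquad
m_\beta(x)=\E\,k\Big(x+\frac{\beta Z}{\sqrt2}\Big),\qquad
\kappa=\sup_{\beta>0,\ x\in\R}\sqrt\beta\,m_\beta(x).
\]
For $\beta=a^2$ and $x=\log b-a^4/2$, completing the square gives
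\[
\sqrt\beta\,m_\beta(x)=\frac{ab\,e^{-a^4/4}}{\sqrt\pi}\int_\R\exp\big(-w^2-be^{a^2w}\big)\,dw .
\]
The certified computation in \cite[Section~2.1]{IX} shows that
\begin{equation}\label{eq:IX}
\sqrt\beta\,m_\beta(x)>0.312584\qquad\text{when }a=1.2262,\quad b=2.387 .
\end{equation}
In particular $\kappa>0.31258$. This is the only numerical integration on which we rely.

\begin{theorem}\label{thm:alln}
For every $n\ge1$,
\[
\Gamma_n\ \ge\ \kappa\Big(\sqrt n+\frac85\Big)^{1/2}.
\]
In particular, $\Gamma_n>0.31258\,n^{1/4}$ for all $n$, and $\Gamma_n\ge\kappa n^{1/4}+\big(\tfrac45\kappa-o(1)\big)n^{-1/4}$ as $n\to\infty$.
\end{theorem}

The proof keeps Nazarov's idea of intersecting random half-spaces. We take them from a Poisson process whose offsets follow a power law, a model known in stochastic geometry \cite{HHRT}. The expected Gaussian perimeter then has an exact expression with no spherical cap integrals.

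\subsection{Explicit polytopes}

The sets in \cite{Nazarov,NP,IX} have $\exp(\Theta(\sqrt n))$ independently sampled facet normals. Such sets also serve as hard examples in learning theory \cite{KOS} and in polyhedral approximation \cite{DNS}. We show that the normals can be written down.

Let $q$ be an odd prime and $n=2(q-1)$. Identify $\R^n$ with $\mathbb C^{q-1}$, equipped with the real part of the Hermitian inner product. Let $\mathcal P_d$ consist of the $q^d$ polynomials $f\in\F_q[u]$ with $\deg f\le d$ and $f(0)=0$. Each of them gives a unit vector
\[
\theta_f=\frac1{\sqrt{q-1}}\big(e^{2\pi if(u)/q}\big)_{u\in\F_q\setminus\{0\}} .
\]

\begin{theorem}\label{thm:explicit}
Fix $\beta>0$ and $x\in\R$. For large primes $q$, define $d$ and $\rho>0$ by
\[
d=\Big\lfloor\frac{\beta\sqrt n}{2\log q}\Big\rfloor,
\qquad
q^d\,\PP(Z>\rho)=e^{x+\beta^2/4},
\]
and let $K_q=\{y\in\R^n:\langle y,\theta_f\rangle\le\rho\text{ for all }f\in\mathcal P_d\}$. Then
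\[
\lim_{q\to\infty}\frac{\GSA(K_q)}{n^{1/4}}=\sqrt\beta\,m_\beta(x).
\]
The limit exceeds $0.31258$ for the parameters in \eqref{eq:IX}, and equals $\kappa$ for the optimal ones.
\end{theorem}

The ratio of consecutive primes tends to $1$, so the cylinders $K_q\times\R^j$ give the same asymptotics through all dimensions.

The proof uses two standard properties of polynomial phases: limited independence and Weil's bound. They show that the number of constraints violated by a Gaussian point is asymptotically mixed Poisson. Factorial moment computations of this kind, for randomly chosen sign vectors, appear in the work of Ben Arous, Gayrard and Kuptsov \cite{BGK} on the random energy model.

\subsection{Gaussian measures with arbitrary covariance}

For a positive definite matrix $A$, let $\varphi_A$ be the density of $N(0,A^{-1})$, and put
\[
\Gamma_A=\sup_{K\text{ convex}}\int_{\partial K}\varphi_A\,d\mathcal H^{n-1}.
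\]
Nazarov \cite{Nazarov} proved that $\Gamma_A$ lies between two absolute multiples of $\|A\|_{\mathrm{HS}}^{1/2}$. Zhilova \cite[Lemma~2.9]{Zhilova} gave an explicit constant in the upper estimate. Livshyts \cite{Livshyts} used polytopes with Gaussian normals to obtain lower bounds for general measures. We show that the asymptotic constant of \cite{IX} is admissible in Nazarov's lower estimate for every $A$.

\begin{theorem}\label{thm:cov}
For every $n\ge1$ and every positive definite $n\times n$ matrix $A$,
\[
\Gamma_A\ \ge\ 0.31258\,\|A\|_{\mathrm{HS}}^{1/2}.
\]
\end{theorem}

\section{Proofs}\label{proofs}

Throughout, $\sigma=\beta/\sqrt2$, and $\Gamma(\cdot)$ is Euler's gamma function. Note that $k$ is a probability density, that $k\le1/e$, and that $k(\log\Lambda)=\Lambda e^{-\Lambda}$.

\subsection{Proof of Theorem~\ref{thm:alln}}

We begin with a Poisson version of Nazarov's expectation formula.

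\begin{lemma}[Expected perimeter of a Poisson cell]\label{lem:poisson}
Let $\xi$ be a random vector in $\R^n\setminus\{0\}$ with law $P$. Let $h\ge0$ be a continuous function on $\R$, let $H(t)=\int_{-\infty}^th$, and assume $\E H(R|\xi|)<\infty$ for all $R>0$. Let $K$ be the intersection of the half-spaces $\{y:\langle v,y\rangle\le t\}$, where $(v,t)$ runs over a Poisson process with intensity $P(dv)\,h(t)\,dt$. Then, for every continuous $\varphi\ge0$,
\[
\E\int_{\partial K}\varphi\,d\mathcal H^{n-1}
=\int_{\R^n}\varphi(y)\,e^{-\Lambda(y)}\,\E\big[|\xi|\,h(\langle\xi,y\rangle)\big]\,dy,
\qquad \Lambda(y)=\E H(\langle\xi,y\rangle).
\]
\end{lemma}

\begin{proof}
Only the points with $t\le R|v|$ affect the ball of radius $R$, and there are finitely many of them. Their hyperplanes are almost surely distinct. So $\partial K$ is the union of the intersections of $K$ with the hyperplanes, and these pieces overlap in $\mathcal H^{n-1}$-null sets. Also $\PP(y\in K)=e^{-\Lambda(y)}$. By the Mecke equation \cite[Theorem~4.1]{LP}, the expectation equals
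\[
\int P(dv)\int_\R h(t)\int_{\{\langle v,y\rangle=t\}}\varphi(y)e^{-\Lambda(y)}\,d\mathcal H^{n-1}(y)\,dt .
\]
Apply the coarea formula to $y\mapsto\langle v,y\rangle$.
\end{proof}

\begin{lemma}[The optimal parameters]\label{lem:opt}
We have $\kappa^2\le(32\pi)^{-1/2}$, and the supremum defining $\kappa$ is attained. If $(\beta,x)$ is a maximizer, then $\beta\ge\sqrt2$. Moreover, a random variable $\zeta$ with density $k(x+\sigma z)\varphi_1(z)/m_\beta(x)$ satisfies
\[
\E\zeta=0,\qquad \E\zeta^2=\frac12,\qquad \E e^{\varepsilon\zeta}\le e^{\varepsilon^2/4}\quad(\varepsilon\ge0).
\]
\end{lemma}

\begin{proof}
Write
\begin{equation}\label{eq:conv}
m_\beta(x)=\int_\R k(y)\,\frac1\sigma\varphi_1\Big(\frac{y-x}\sigma\Big)\,dy .
\end{equation}
Since $\int k^2=1/4$, the Cauchy--Schwarz inequality gives $m_\beta(x)^2\le1/(8\sigma\sqrt\pi)$. This is the bound on $\kappa$. Next, $m_\beta\le\min\{1/e,1/(\sigma\sqrt{2\pi})\}$, and $m_\beta(x)\to0$ as $|x|\to\infty$, locally uniformly in $\beta$. Hence a maximizer exists.

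By \eqref{eq:conv}, the derivatives of $\log(\sqrt\beta\,m_\beta(x))$ in $x$ and in $\sigma$ are $\E\zeta/\sigma$ and $(\E\zeta^2-\frac12)/\sigma$. Both vanish at a maximizer.

The density of $\zeta$ is proportional to $e^{-V}$, where $V(z)=z^2/2-\sigma z+e^{x+\sigma z}$. From $\E V'(\zeta)=0$ we get $\E e^{x+\sigma\zeta}=1$. Integration by parts then gives $\E V'(\zeta)^2=\E V''(\zeta)=1+\sigma^2$ and $\E\zeta V'(\zeta)=1$. By Cauchy--Schwarz, $1\le\frac12(1+\sigma^2)$, that is, $\beta\ge\sqrt2$.

For the last claim it suffices to show that $\varepsilon\mapsto\log\E e^{\varepsilon\zeta}$ has nonpositive third derivative. This derivative is the third central moment of the density $\psi$ proportional to $e^{-U}$, where $U(z)=V(z)-\varepsilon z$. Let $c$ be the mean of $\psi$, and put $g(y)=\psi(c+y)-\psi(c-y)$ for $y\ge0$. As $U''$ is strictly increasing, $U(c+y)-U(c-y)$ is strictly convex on $[0,\infty)$, and it vanishes at $0$. Since $\int_0^\infty yg(y)\,dy=0$, there is therefore $y_0>0$ with $g>0$ on $(0,y_0)$ and $g<0$ on $(y_0,\infty)$. Thus
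\[
\int_0^\infty y^3g(y)\,dy=\int_0^\infty y(y^2-y_0^2)g(y)\,dy\le0. \qedhere
\]
\end{proof}

Let $\chi_d$ denote a chi variable with $d$ degrees of freedom.

\begin{lemma}[Comparison with the Gaussian limit]\label{lem:chi}
Let $(\beta,x)$ be a maximizer, $d\ge2$, and $p=\beta\sqrt d$. Then
\[
\E\,k\big(x+p\log(\chi_d/\sqrt d)\big)\ \ge\ e^{-1/(4d)}\,m_\beta(x).
\]
\end{lemma}

\begin{proof}
Put $\alpha=d/2$ and $\varepsilon=\alpha^{-1/2}$. Then $p\log(\chi_d/\sqrt d)=\sigma Y$, where $Y=\varepsilon^{-1}\log(\chi_d^2/d)$ has density
\[
\frac{\alpha^{\alpha-1/2}e^{-\alpha}}{\Gamma(\alpha)}\exp\big(-\alpha(e^{\varepsilon z}-1-\varepsilon z)\big).
\]
By Stirling's inequality the prefactor is at least $e^{-1/(6d)}/\sqrt{2\pi}$. Jensen's inequality and Lemma~\ref{lem:opt} give, with $v=\varepsilon^2/4=1/(2d)$,
\begin{align*}
\E\,k(x+\sigma Y)
&\ge e^{-1/(6d)}m_\beta(x)\,\E\exp\Big(-\alpha\big(e^{\varepsilon\zeta}-1-\varepsilon\zeta-\tfrac12\varepsilon^2\zeta^2\big)\Big)\\
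&\ge e^{-1/(6d)}m_\beta(x)\exp\big(-\alpha(e^v-1-v)\big).
\end{align*}
Finally, $\alpha(e^v-1-v)\le e^v/(16d)\le1/(12d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alln}]
Thin slabs around a hyperplane through the origin show that $\Gamma_n^2\ge2/\pi$. This settles $n\le22$, because then
\[
\kappa^2\Big(\sqrt n+\frac85\Big)\le\frac{\sqrt{22}+1.6}{\sqrt{32\pi}}<0.63<\frac2\pi .
\]

Let $d=n-1\ge22$, let $(\beta,x)$ be a maximizer, and let $p=\beta\sqrt d$. For real $s\ge1$ put
\[
\mu(s)=\E\chi_s=\sqrt2\,\frac{\Gamma((s+1)/2)}{\Gamma(s/2)} .
\]
Then $\mu(s)\mu(s+1)=s$, and Watson's inequality \cite{Watson} states that $\mu(s)^2\ge s-\frac12$.

Apply Lemma~\ref{lem:poisson} with $\xi$ standard Gaussian and $H(t)=c\,t_+^p$. Then $\Lambda(y)=c|y|^p\,\E(\xi_1)_+^p$, and we choose $c$ so that $\Lambda(y)=e^x(|y|/\sqrt d)^p$. Polar coordinates in $\R^n$ and in $\R$ give
\[
\E\big[|\xi|(\xi_1)_+^{p-1}\big]=\mu(d+p)\,\E(\xi_1)_+^{p-1},
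\qquad
\E(\xi_1)_+^p=\mu(p)\,\E(\xi_1)_+^{p-1}.
\]
Hence
\[
\E\big[|\xi|\,h(\langle\xi,y\rangle)\big]=\mu(p+1)\,\mu(d+p)\,\frac{\Lambda(y)}{|y|}.
\]
For $g\ge0$ we have $\E[g(\chi_n)/\chi_n]=\E g(\chi_d)/\mu(d)$. We obtain the exact formula
\[
\E\,\GSA(K)=\frac{\mu(p+1)\,\mu(d+p)}{\mu(d)}\;\E\,k\big(x+p\log(\chi_d/\sqrt d)\big).
\]
Since $\mu(d)^{-2}=\mu(d+1)^2/d^2\ge(d+\frac12)/d^2$, Lemma~\ref{lem:chi} yields
\[
\Gamma_n^2\ge m_\beta(x)^2\Big(p+\frac12\Big)\Big(1+\frac{p-\frac12}{d}\Big)\Big(1+\frac1{2d}\Big)e^{-1/(2d)} .
\]
Now use $(1+v)e^{-v}\ge1-v^2/2$ for $v\ge0$, together with $\kappa^2=\beta m_\beta(x)^2$:
\[
\Gamma_n^2\ge\kappa^2\Big(\sqrt d+\beta+\frac1\beta\Big(\frac12-\frac1{4d}\Big)\Big)\Big(1-\frac1{8d^2}\Big).
\]
For $\beta\ge\sqrt2$ and $d\ge22$, the first bracket is at least $\sqrt d+1.75$. Also $(\sqrt d+1.75)/(8d^2)<0.01$ and $\sqrt d>\sqrt n-0.11$. Therefore $\Gamma_n^2\ge\kappa^2(\sqrt n+1.63)$.
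\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}

All limits here are taken as $q\to\infty$. We have $d\to\infty$ and $d=O(\sqrt q/\log q)$. Since $\rho^2\sim2d\log q$, we also have $\rho^2/\sqrt n\to\beta$. We use two facts.

First, if $f$ is uniform in $\mathcal P_d$, then any $d$ of the values $f(u)$, $u\ne0$, are independent and uniform in $\F_q$, by interpolation. In particular the vectors $\theta_f$ have mean zero and covariance $I/n$, so $K_q$ is bounded.

Second, Weil's bound \cite[Theorem~5.38]{LN} states that $|\sum_{u\in\F_q}e^{2\pi ig(u)/q}|\le(\deg g-1)\sqrt q$ whenever $1\le\deg g<q$. Removing the term $u=0$, we get
\begin{equation}\label{eq:weil}
|\langle\theta_f,\theta_g\rangle|\le\eta:=\frac{d\sqrt q}{q-1}\qquad(f\ne g\text{ in }\mathcal P_d).
\end{equation}
Here $\eta\to0$ and $\eta\sqrt n\le2d$.

\begin{lemma}[Gaussian overlaps]\label{lem:overlap}
Fix $r\ge2$. Let $f_1,\dots,f_r$ be independent and uniform in $\mathcal P_d$, and put $Y_{ij}=\sqrt n\,\langle\theta_{f_i},\theta_{f_j}\rangle$. Then $(Y_{ij})_{i<j}$ converges in law to a standard Gaussian vector. For every $c>0$, the expectation $\E[\cosh(cY_{ij})\one_{\{f_i\ne f_j\}}]$ stays bounded.
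\end{lemma}

\begin{proof}
We have
\[
Y_{ij}=\sqrt{\frac2{q-1}}\sum_{u\ne0}\cos\frac{2\pi(f_i(u)-f_j(u))}q .
\]
Define $Y'_{ij}$ by the same formula, with all the values $f_i(u)$ replaced by independent uniform elements of $\F_q$. The vectors $Y$ and $Y'$ have the same mixed moments up to order $d$. The vector $Y'$ is a normalized sum of $q-1$ independent, uniformly bounded, centered vectors. Their covariance is the identity, because the differences belonging to two distinct pairs $\{i,j\}$ are independent. Hoeffding's lemma gives $\E\cosh(cY'_{ij})\le e^{c^2}$. By the central limit theorem, all moments of $Y'$, and hence of $Y$, converge to the Gaussian ones. This proves the first claim.

Put $l=\lfloor d/2\rfloor$ and $c'=ce^{3c}$. If $f_i\ne f_j$, then $|Y_{ij}|\le2d\le6l$. Taylor's formula with remainder gives
\[
\cosh(cY_{ij})\le\sum_{s<l}\frac{(cY_{ij})^{2s}}{(2s)!}+e^{6cl}\frac{(cY_{ij})^{2l}}{(2l)!}
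\le\sum_{s\le l}\frac{(c'Y_{ij})^{2s}}{(2s)!}.
\]
The right side is a nonnegative polynomial of degree at most $d$. Its expectation is therefore at most $\E\cosh(c'Y'_{ij})\le e^{c'^2}$.
\end{proof}

Let $X$ be standard Gaussian in $\R^n$, and let $Z_n=(|X|^2-n)/\sqrt{2n}$. For fixed $t\in\R$ put
\[
\rho_t=\rho+\frac t\rho,\qquad
U_t=\#\{f\in\mathcal P_d:\langle X,\theta_f\rangle>\rho_t\},\qquad
L_t=e^{x-t+\sigma Z}.
\]
The lognormal law is not determined by its moments, so we compute the factorial moments of $U_t$ jointly with $Z_n$.

\begin{lemma}[Joint factorial moments]\label{lem:moments}
For every integer $r\ge0$ and every bounded continuous function $\psi$,
\[
\E\big[U_t(U_t-1)\cdots(U_t-r+1)\,\psi(Z_n)\big]\to\E\big[L_t^r\,\psi(Z)\big].
\]
\end{lemma}

\begin{proof}
The case $r=0$ is the central limit theorem. Let $r\ge1$. Take distinct $f_1,\dots,f_r$, let $I+R$ be the Gram matrix of the vectors $\theta_{f_i}$, and let $C=(I+R)^{-1}$. By \eqref{eq:weil}, $C\to I$ uniformly over these tuples. Write
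\[
y=(\langle X,\theta_{f_i}\rangle)_{i\le r}=\rho_t\one+v/\rho_t ,
\]
where $\one=(1,\dots,1)$. All $r$ constraints are violated exactly when $v\in(0,\infty)^r$. The density of $v$ is
\[
\Big(\frac{\varphi_1(\rho_t)}{\rho_t}\Big)^rD\,\sqrt{\det C}\,
\exp\Big(-\langle C\one,v\rangle-\frac{\langle Cv,v\rangle}{2\rho_t^2}\Big),
\qquad
D=\exp\Big(\frac{\rho_t^2}2\big(r-\langle C\one,\one\rangle\big)\Big).
\]
Given $v$, the variable $|X|^2$ has the law of $\langle Cy,y\rangle+\chi_{n-r}^2$. For fixed $v$ we have $\langle Cy,y\rangle/\sqrt{2n}\to r\sigma$, so the conditional law of $Z_n$ tends to that of $Z+r\sigma$. For large $q$, $\langle C\one,v\rangle\ge\frac12\sum_iv_i$ on the positive orthant. Dominated convergence, applied along an arbitrary sequence of tuples, gives
\begin{equation}\label{eq:tuple}
\E\big[\one_{\{v\in(0,\infty)^r\}}\psi(Z_n)\big]
=\Big(\frac{\varphi_1(\rho_t)}{\rho_t}\Big)^rD\,\big(\E\psi(Z+r\sigma)+o(1)\big),
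\end{equation}
with $o(1)$ uniform over the tuples.

Since $C=I-R+O(\|R\|^2)$,
\[
\log D=(\beta+o(1))\sum_{i<j}Y_{ij}+O\Big(\eta\sum_{i<j}|Y_{ij}|\Big).
\]
Now choose the tuple as in Lemma~\ref{lem:overlap}. Set $D=0$ if it has a repetition, which happens with probability tending to $0$. That lemma and H\"older's inequality show that $D$ is bounded in $L^2$, and consequently
\[
\E D\to\exp\Big(\frac{\beta^2}2\binom r2\Big)=e^{\sigma^2r(r-1)/2}.
\]
The choice of $\rho$ gives $q^d\varphi_1(\rho_t)/\rho_t\to e^{x-t+\sigma^2/2}$. So the sum of \eqref{eq:tuple} over all ordered tuples of distinct polynomials tends to
\[
e^{r(x-t)+r^2\sigma^2/2}\,\E\psi(Z+r\sigma)=\E\big[L_t^r\,\psi(Z)\big]. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
The partial sums of $\sum_r(-1)^r\binom{U_t}r$ bound $\one_{\{U_t=0\}}$ alternately from above and below. Multiply them by $\psi(Z_n)$, where $0\le\psi\le1$ is continuous with compact support, and apply Lemma~\ref{lem:moments}. Since $L_t$ is bounded on $\{\psi(Z)\ne0\}$, the limiting series converges, and
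\[
\E\big[\one_{\{U_t=0\}}\psi(Z_n)\big]\to\E\big[e^{-L_t}\psi(Z)\big].
\]
The variables $Z_n$ are tight. Letting $\psi$ increase to $1$, we obtain
\[
F_q(t):=\PP(U_t=0)\to F(t):=\E\exp\big(-e^{x-t+\sigma Z}\big)\qquad(t\in\R).
\]

The function $M(y)=\max_f\langle y,\theta_f\rangle$ is convex and positively homogeneous, and $|\nabla M|=1$ almost everywhere. By the coarea formula, $M(X)$ has the continuous density $s\mapsto\GSA(\{M\le s\})$ on $(0,\infty)$. Hence $F_q'(0)=\GSA(K_q)/\rho$.

Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\log F_q$ is concave. Pointwise convergence of concave functions to a differentiable limit implies convergence of the derivatives. Thus $F_q'(0)\to F'(0)=m_\beta(x)$. Since $\rho/n^{1/4}\to\sqrt\beta$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}

By rotation and scaling, we may assume that $A$ is diagonal with entries $\lambda_i>0$ and $\sum_i\lambda_i^2=1$. Put $\lambda=\max_i\lambda_i$. Thin slabs give $\Gamma_A\ge\sqrt{2\lambda/\pi}$, which exceeds $0.313$ when $\lambda\ge0.154$. So we assume from now on that
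\[
s:=\sum_i\lambda_i^3\le\lambda\le0.154 .
\]
Fix $\beta=1.2262^2=1.50356\ldots$. Let $x$ maximize $m_\beta$, and put $m=m_\beta(x)$. By \eqref{eq:IX}, $\sqrt\beta\,m>0.31258$, and hence $m>0.2549$. With $G_i$ independent standard normal variables, define
\[
W=\frac\beta2\sum_i\lambda_i(G_i^2-1),\qquad T=\sum_i\lambda_i^3G_i^2 .
\]
Replacing $W$ by a normal variable costs at most a multiple of $s$. The lengths of the facet normals will supply a larger gain of the same order.

\begin{lemma}[Cost of the normal approximation]\label{lem:fourier}
Under these assumptions, for all $y\in\R$,
\[
|\E\,k(y+W)-m_\beta(y)|\le0.101\,s,\qquad |m_\beta''(y)|\le0.2 .
\]
\end{lemma}

\begin{proof}
The Fourier transform of $k$ is $\Gamma(1+iu)$, whose modulus is $\prod_{j\ge1}(1+u^2/j^2)^{-1/2}$. The characteristic function of $W$ is
\[
\phi(u)=\prod_j(1-i\beta\lambda_ju)^{-1/2}e^{-i\beta\lambda_ju/2},
\]
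and $|\phi(u)|\ge e^{-\beta^2u^2/4}$. For real $v$, differentiation shows that $|\log(1-iv)+iv-v^2/2|\le|v|^3/3$. Therefore
\[
\big|\phi(u)-e^{-\beta^2u^2/4}\big|\le\tfrac16\beta^3s\,|u|^3\,|\phi(u)| .
\]

Write $|\Gamma(1+iu)\phi(u)|=(1+u^2)^{-1/2}g(u)$. Then
\[
-\log g(u)=\sum_lw_l\,\frac{\log(1+c_lu^2)}{c_l},
\]
where $(w_l,c_l)$ runs over the pairs $(\frac1{2j^2},\frac1{j^2})$ with $j\ge2$ and the pairs $(\frac14\beta^2\lambda_j^2,\beta^2\lambda_j^2)$ with $1\le j\le n$. We have
\[
\sum_lw_l=\frac{\pi^2}{12}-\frac12+\frac{\beta^2}4>0.887,
\qquad
\sum_lw_lc_l\le\frac{\pi^4}{180}-\frac12+\frac{\beta^4\lambda^2}4<0.0715 .
\]
The function $c\mapsto\log(1+cu^2)/c=\int_0^{u^2}(1+cv)^{-1}dv$ is convex and decreasing. Jensen's inequality gives
\[
g(u)\le g_0(u):=(1+cu^2)^{-w/c},\qquad w=0.887,\quad c=0.081 .
\]
Direct integration yields
\[
J_1:=\int_0^\infty ug_0(u)\,du=\frac1{2(w-c)}<0.6204,
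\qquad
J_3:=\int_0^\infty u^3g_0(u)\,du=\frac{J_1}{w-2c}=\frac{J_1}{0.725}.
\]
Since $v/\sqrt{1+v}$ is concave, a second use of Jensen's inequality gives
\[
\int_0^\infty\frac{u^3g_0(u)}{\sqrt{1+u^2}}\,du\le\frac{J_3}{\sqrt{1+J_3/J_1}}<0.555 .
\]
By Fourier inversion, the first quantity in the lemma is at most $0.555\,\beta^3s/(6\pi)\le0.101\,s$. Similarly,
\[
|m_\beta''(y)|\le\frac1\pi\int_0^\infty\frac{u^2g_0(u)}{\sqrt{1+u^2}}\,du\le\frac{J_1}\pi<0.2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Apply Lemma~\ref{lem:poisson} with $\xi\sim N(0,\beta A^2)$ and $h(t)=H(t)=ce^t$. Completing the square, we find
\[
\Lambda(y)=ce^{\beta|Ay|^2/2},\qquad
\E\big[|\xi|\,h(\langle\xi,y\rangle)\big]=\Lambda(y)\,\E|\xi+\beta A^2y| .
\]
The vector $X=(G_i/\sqrt{\lambda_i})_i$ has density $\varphi_A$. Choose $c$ so that $\log\Lambda(X)=x+W$. Then
\begin{equation}\label{eq:cov}
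\Gamma_A\ge\sqrt\beta\;\E\big[k(x+W)\,|V|\big],
\qquad V_i=\lambda_iG_i'+\sqrt\beta\,\lambda_i^{3/2}G_i,
\end{equation}
where $G'$ is an independent copy of $G=(G_i)_i$. It remains to show that the expectation is at least $m$.

\emph{The length of $V$.} Conditionally on $G$, the mean and variance of $|V|^2$ are
\[
S=1+\beta T,\qquad
\Delta=2\sum_i\lambda_i^4+4\beta\sum_i\lambda_i^5G_i^2\le2\lambda s+4\lambda^2\beta T .
\]
H\"older's inequality and $S\ge1$ give
\[
\big(\E[\,|V|\mid G\,]\big)^2\ge\frac{S^3}{S^2+\Delta}\ge S-\Delta\ge1+Y,
\qquad Y:=1.36\,T-0.31\,s .
\]
As $Y\ge-0.05$,
\[
\sqrt{1+Y}=1+\frac Y2-\frac{Y^2}{2(1+\sqrt{1+Y})^2}\ge1+\frac Y2-\frac{Y^2}7 .
\]
Moreover,
\[
\E Y^2=(1.05\,s)^2+2(1.36)^2\sum_i\lambda_i^6\le(1.1025\,\lambda+3.7\,\lambda^3)\,s\le0.184\,s .
\]
Since $k\le1/e$, it follows that
\begin{equation}\label{eq:gain}
\E\big[k(x+W)\,|V|\big]\ge(1-0.155\,s)\,\E\,k(x+W)+0.68\,\E\big[T\,k(x+W)\big]-0.01\,s .
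\end{equation}

\emph{The term containing $T$.} Weighting by $G_i^2$ changes the law of $G_i^2$ from $\chi_1^2$ to $\chi_3^2$. Hence $\E[G_i^2k(x+W)]=\E\,k(x+W+\beta\lambda_i\tau)$, where $\tau$ is an independent exponential variable of mean $1$. Use Lemma~\ref{lem:fourier}, $m_\beta'(x)=0$ and $\E\tau^2=2$ to get
\[
\E\big[G_i^2k(x+W)\big]\ge\E\,m_\beta(x+\beta\lambda_i\tau)-0.101\,s
\ge m-0.2\,\beta^2\lambda^2-0.101\,s\ge m-0.027 .
\]
Thus $\E[T\,k(x+W)]\ge s(m-0.027)$. Also $\E\,k(x+W)\ge m-0.101\,s$. Substituting both bounds in \eqref{eq:gain},
\[
\E\big[k(x+W)\,|V|\big]\ge m+s\,(0.525\,m-0.13)\ge m,
\]
because $0.525\,m>0.133$. By \eqref{eq:cov}, $\Gamma_A\ge\sqrt\beta\,m>0.31258$.
\end{proof}

\end{document}
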